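\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate,natbib,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbb{G}}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\title{Globally-centered autocovariances at all lags and run lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal and Vats obtained the large-sample bias of the globally-centered autocovariance estimator (G-ACvF) at a fixed lag, for stationary polynomially ergodic Markov chains. We replace their expansion with an exact identity that needs only a finite variance, determine when the expansion holds, and extend it to almost all starting values. Our main result shows that for reversible chains the identity describes the estimator itself, and not only its mean. With $m$ chains and $2+\delta$ moments, $0<\delta\le2$, the error is of order $m^{-\delta/(2+\delta)}$ simultaneously over all lags and all run lengths. No mixing rate is assumed and no logarithmic factor appears, so the bias is controlled under any data-dependent choice of lag and stopping time. Given a spectral gap, $m$ improves to the total number of relaxation times simulated, for lags up to the relaxation time, and no estimator has a better worst-case rate. The bound is false for local centering and for general non-reversible chains.
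\end{abstract}

\section{Introduction}\label{sec:intro}

Hardware that runs many Markov chains side by side is now routine in Markov chain Monte Carlo (MCMC). An autocorrelation function (ACF) plot is usually among the first summaries made of such runs, and it is redrawn each time the simulation is extended. The plot matters most when mixing is slow, which is also when large-sample theory says least about it.

Let $P$ be a Harris ergodic kernel on a Borel subset of Euclidean space, with invariant distribution $F$. We observe $n$ steps of each of $m$ independent chains $\{X_{s,t}\}_{t\ge1}$, where $X_{s,1}\sim\nu_s$. For a square-integrable vector-valued function $g$ with mean $\mu$ under $F$, set $Y_{s,t}=g(X_{s,t})$ and $f=g-\mu$. The autocovariance function (ACvF) is
\[
\Gamma(k)=\E_F\left[f(X_{1,1})f(X_{1,1+k})^T\right],\qquad \Gamma(-k)=\Gamma(k)^T .
\]
Write $\bar Y_s$ for the mean of chain $s$ and $\bar{\bar Y}$ for the average of these means. For $0\le k<n$, \cite{av} proposed the G-ACvF estimator
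\[
\hat\Gamma_{G,s}(k)=\frac1n\sum_{t=1}^{n-k}(Y_{s,t}-\bar{\bar Y})(Y_{s,t+k}-\bar{\bar Y})^T,\qquad
\hat\Gamma_G(k)=\frac1m\sum_{s=1}^m\hat\Gamma_{G,s}(k).
\]
Centering chain $s$ at $\bar Y_s$ instead gives the locally-centered average $\hat\Gamma_A(k)$. Negative lags are obtained by transposition. Theorem~1 of \cite{av} states that, under stationarity,
\begin{equation}\label{eq:av}
\E\,\hat\Gamma_{G,s}(k)=\left(1-\frac kn\right)\left(\Gamma(k)-\frac{\Sigma}{mn}\right)+o(n^{-1}),
\end{equation}
where $\Sigma=\sum_k\Gamma(k)$. (Their statement also displays a term in $\Phi=\sum_k|k|\Gamma(k)$ of order $n^{-2}$, which the remainder absorbs.) They assume $2+\delta$ moments and polynomial ergodicity in order to make $\Sigma$ and $\Phi$ finite.

Equation~\eqref{eq:av} concerns one lag, one deterministic run length, and one kernel held fixed as $n\to\infty$. In practice all lags are read at once, the output decides when to stop, and the run may be much shorter than the mixing time. We strengthen \eqref{eq:av} to cover this situation. Theorem~\ref{th:exact} gives the bias exactly, with a necessary and sufficient condition for \eqref{eq:av}. Theorem~\ref{th:start} removes stationarity from the expansion. Our main result, Theorem~\ref{th:main}, implies that for a universal constant $C$, every stationary reversible chain and scalar $g$ satisfy
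\begin{equation}\label{eq:headline}
\E\sup_{n\ge1}\,\max_{0\le k<n}\left|\hat\Gamma_G(k)-\left(1-\frac kn\right)\Gamma(k)\right|\le\frac{C\,(\E_Ff^4)^{1/2}}{\sqrt m}.
\end{equation}

For a single series, the exact mean of the sample autocovariance is classical \citep{ande}, and \cite{vy} study bias corrections. For parallel chains, \cite{gr} gave an unbiased estimator of $\Gamma(0)$, and \cite{veht} use a between-chain adjustment at other lags. \cite{gv} and \cite{bv} obtain large-$n$ results for globally-centered batch means and initial sequence estimators. The closest work on uniformity in the lag is that of \cite{han}, \cite{ach} and \cite{xw}. These papers let $n\to\infty$ for a fixed process, and their rates rest on weak dependence. For bounded $g$, a union bound gives $\sqrt{(\log n)/m}$ at a single run length, which says nothing about the supremum in \eqref{eq:headline}. We know of no earlier bound of the form \eqref{eq:headline}. Section~\ref{ex:rot} shows that it does not follow from stationarity and independence of the chains alone.

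\subsection{Demonstrative example}\label{sub:demo}

Represent a bimodal target by a stationary chain on $\{-1,1\}$ that changes state with probability $\eta$, and let $g$ be the identity. Then $\Gamma(k)=(1-2\eta)^k$ and $\Sigma=(1-\eta)/\eta$. Fix $m$ and $n$, and let $\eta\to0$. The correction $\Sigma/(mn)$ in \eqref{eq:av} diverges, so the expansion carries no information. However, with probability tending to one no chain moves, and then
\[
\hat\Gamma_A(k)=0,\qquad \hat\Gamma_G(k)=(1-k/n)(1-\bar{\bar Y}^2),\qquad\text{while }\ \E\bar{\bar Y}^2\to1/m .
\]
Local centering loses the entire autocovariance however many chains are run, so it cannot satisfy \eqref{eq:headline}. Global centering loses a fraction $1/m$.

\section{Globally-centered autocovariance}\label{sec:main}

Let $\|\cdot\|_r$ denote the $L^r$ norm, taken under $F$ for functions of the state. Superscripts denote entries of vectors and matrices. Define the relaxation time
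\[
\tau=\inf\left\{t\ge1:\ \|P^t\psi\|_2\le\tfrac12\|\psi\|_2\text{ for all }\psi\in L^2(F)\text{ with }\E_F\psi=0\right\}.
\]
The value $\tau=\infty$ is allowed throughout. Proofs are in Appendix~\ref{sec:app}.

\subsection{Bias}

Let $\Sigma_n=n\Var_F(\bar Y_1)$, and define a matrix that does not depend on $m$:
\[
C_n(k)=\frac1{n^2}\sum_{t=1}^{n-k}\left\{2\sum_{u=1}^n\Gamma(u-t)-\Sigma_n\right\}.
\]

\begin{theorem}\label{th:exact}
Let the chains be stationary.
\begin{enumerate}[(a)]
\item For all $m\ge1$ and $0\le k<n$,
\begin{equation}\label{eq:exact}
\E\,\hat\Gamma_{G,s}(k)=\left(1-\frac kn\right)\Gamma(k)-\frac{C_n(k)}m,\qquad
\E\,\hat\Gamma_A(k)=\left(1-\frac kn\right)\Gamma(k)-C_n(k),
\end{equation}
and $|C_n^{ij}(k)|\le3\min\{1,4\tau/n\}\{\Gamma^{ii}(0)\Gamma^{jj}(0)\}^{1/2}$.
\item For fixed $m$ and $k$, \eqref{eq:av} holds with a matrix $\Sigma$ if and only if $\Sigma_n\to\Sigma$.
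\item If $\Gamma^{ii}(0)>0$ and $\Gamma^{ii}(k)$ is non-negative and non-increasing in $k\ge0$, then
$\E\hat\Gamma_A^{ii}(k)<\E\hat\Gamma_G^{ii}(k)<\Gamma^{ii}(k)$ for all $m\ge2$ and $0\le k<n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Convergence of $\sum_k\Gamma(k)$ implies $\Sigma_n\to\Sigma$, so (b) contains the theorem of \cite{av}. Part (c) applies to every reversible kernel with non-negative spectrum. For $m\ge2$, \eqref{eq:exact} also shows that
\[
\frac n{n-k}\cdot\frac{m\hat\Gamma_G(k)-\hat\Gamma_A(k)}{m-1}
\]
is exactly unbiased for $\Gamma(k)$. At $k=0$ this is the estimator of \cite{gr}.
\end{remark}

Next we allow fixed, dispersed starting values. Let $\alpha(t)$ be the strong mixing coefficients of the stationary chain, and put $h_k=f(P^kf)^T-\Gamma(k)$.

\begin{theorem}\label{th:start}
Suppose that for some $\delta>0$, $g$ has $2+\delta$ moments under $F$ and $\sum_t\alpha(t)^{\delta/(2+\delta)}<\infty$. There is a set of $F$-probability one on which $B_k=\sum_{t\ge0}P^th_k$ converges for every $k$, and such that for chains started at any points $x_1,\dots,x_m$ of this set,
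\[
\E\,\hat\Gamma_G(k)=\left(1-\frac kn\right)\Gamma(k)-\frac\Sigma{mn}+\frac1{mn}\sum_{s=1}^mB_k(x_s)+o(n^{-1}).
\]
The same expansion holds for $\hat\Gamma_A(k)$ with $\Sigma/n$ in place of $\Sigma/(mn)$.
\end{theorem}

\begin{remark}
Polynomial ergodicity of order $\xi>1+2/\delta$, with an $F$-integrable constant, suffices. The starting values affect both estimators equally at order $1/n$, so the difference $(1-1/m)\Sigma/n$ does not depend on stationarity.
\end{remark}

\subsection{All lags and run lengths simultaneously}

We use the following structural condition, which places no restriction on the speed of mixing.

\begin{ass}\label{ass:A}
For some $A<\infty$ and all $\psi\in L^2(F)$, $\ \sum_{t\ge1}t\,\|P^t(I-P^2)\psi\|_2^2\le A^2\|\psi\|_2^2$.
\end{ass}

This is a square function estimate of the kind used by \cite{stein}. \emph{Every reversible kernel satisfies it with $A=1$}, by the spectral theorem and the bound $\sum_{t\ge1}t\lambda^{2t}(1-\lambda^2)^2\le1$ on $[-1,1]$. A deterministic scan Gibbs sampler is a product of orthogonal projections. Such products satisfy $\sum_tt\|P^t(I-P)\psi\|_2^2\le C\|\psi\|_2^2$, with $C$ depending only on the number of factors \citep{dd,ccl}, so these samplers are covered as well.

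\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:A} hold, let $0<\delta\le2$, and let $\sigma=\max_i\|f^i\|_{2+\delta}<\infty$. Suppose $\nu_s\le WF$ for all $s$ and some $W\ge1$. For integers $m,n_0\ge1$ and $K\in\{0,1,\dots,\infty\}$, set
\[
M=m\max\left\{1,\frac{n_0}{K+\tau}\right\}.
\]
There is a constant $C$, depending only on $\delta$ and $A$, such that for all $i,j$,
\begin{equation}\label{eq:main}
\E\sup_{n\ge n_0}\ \max_{0\le k\le\min(K,n-1)}\left|\hat\Gamma_G^{ij}(k)-\E\hat\Gamma_G^{ij}(k)\right|\le CW\sigma^2M^{-\delta/(2+\delta)}.
\end{equation}
For stationary chains, $\E\hat\Gamma_G(k)$ may be replaced by $(1-k/n)\Gamma(k)$.
\end{theorem}

\begin{remark}
Taking $K=\infty$, $n_0=1$ and $\delta=2$ gives \eqref{eq:headline}. Taking $K=\tau\le n_0$ and $\delta=2$ gives the rate $\sqrt{\tau/(mn_0)}$ for every $m$, including $m=1$. In the worst case this is already the error at lag zero and a single run length (Section~\ref{ex:lower}).
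\end{remark}

\begin{remark}
Let the run length $\hat n\ge n_0$ and the lag $\hat k\le\min(K,\hat n-1)$ be arbitrary functions of the output of stationary chains. For instance, $\hat n$ may come from an effective sample size rule and $\hat k$ from inspecting the plot. Computing the estimator from $\hat n$ steps, Theorems~\ref{th:exact} and \ref{th:main} give
\[
\E\left|\hat\Gamma^{ij}_G(\hat k)-\left(1-\frac{\hat k}{\hat n}\right)\Gamma^{ij}(\hat k)+\frac{C^{ij}_{\hat n}(\hat k)}m\right|\le C\sigma^2M^{-\delta/(2+\delta)}.
\]
This bounds the additional bias that any such selection can create.
\end{remark}

The main step of the proof is Proposition~\ref{prop:key}. It shows that the sample autocovariances of one chain, over all $n$ and $k$, have polynomial bracketing numbers that do not depend on the kernel. A slow chain may remember its level for a long time, but under Assumption~\ref{ass:A} it cannot predict its own oscillations far ahead. Consequently the Haar coefficients of a trajectory are nearly martingale differences at every time scale.

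\section{ACF plots and long-run variance estimators}

Consider the pooled autocorrelation $\hat\rho^{\,i}(k)=\hat\Gamma_G^{ii}(k)/\hat\Gamma_G^{ii}(0)$, with $0/0=0$, which estimates $\rho^i(k)=\Gamma^{ii}(k)/\Gamma^{ii}(0)$. For a lag window with $|w|\le c$ and a truncation point $b\le n$, define
\[
\hat\Sigma_G=\sum_{|k|<b}w\left(\frac kb\right)\hat\Gamma_G(k),\qquad
\Sigma_{n,b}=\sum_{|k|<b}w\left(\frac kb\right)\left(1-\frac{|k|}n\right)\Gamma(k).
\]
Here $\hat\Sigma_G$ is the globally-centered spectral variance estimator, and $\Sigma_{n,b}$ is the mean it would have under stationarity if $\mu$ were known. Let $\hat\Sigma_A$ be the locally-centered version. \cite{av} note the lack of finite-sample results for both estimators.

\begin{corollary}\label{cor}
In Theorem~\ref{th:main}, let the chains be stationary and let $\mathcal E$ be the right side of \eqref{eq:main}. In (a) and (b), suprema are over $n\ge n_0$, $k\le\min(K,n-1)$ and $b\le\min(K+1,n)$.
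\begin{enumerate}[(a)]
\item If $\Gamma^{ii}(0)>0$, then $\E\sup|\hat\rho^{\,i}(k)-(1-k/n)\rho^i(k)|\le2\mathcal E/\Gamma^{ii}(0)$.
\item $\E\hat\Sigma_G-\Sigma_{n,b}=(\E\hat\Sigma_A-\Sigma_{n,b})/m$, and $\E\sup b^{-1}|\hat\Sigma_G^{ij}-\Sigma_{n,b}^{ij}|\le2c\,\mathcal E$.
\item If $\delta=2$, then as $m\to\infty$ the array $\sqrt m\{\hat\Gamma_G^{ij}(k)-(1-k/n)\Gamma^{ij}(k)\}$, indexed by all $0\le k<n<\infty$, converges weakly in the supremum norm to a tight centered Gaussian array.
\end{enumerate}
\end{corollary}

\section{Examples}

Section~\ref{sub:demo} shows that global centering is needed in \eqref{eq:headline}. Two further examples address the rate and the condition on the kernel.

\subsection{A sticky sampler: the rate is optimal}\label{ex:lower}

Fix $m$, $n=n_0$ and integers $K\le\tau$. Put $\epsilon=1/\{2m(1+n/\tau)\}$, so that $\epsilon\ge1/(6M)$. Let $F$ give mass $\epsilon/2$ to each of $\pm\epsilon^{-1/(2+\delta)}$ and the rest to zero, and let $g$ be the identity. The chain stays in place with probability $2^{-1/\tau}$ and otherwise draws from $F$. It is reversible with relaxation time $\tau$, and has $\sigma=1$ and $\Gamma(0)=\epsilon^{\delta/(2+\delta)}$.

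Together, $m$ stationary chains make at most $m(1+n/\tau)$ draws from $F$ on average. Hence all the output is zero with probability at least $1/2$, and it then coincides with the output for a target concentrated at zero. By the triangle inequality, \emph{any} estimator of $\Gamma(0)$ has mean absolute error at least
\[
\tfrac14\epsilon^{\delta/(2+\delta)}\ge\tfrac1{10}M^{-\delta/(2+\delta)}
\]
under one of these two targets. Thus the rate in Theorem~\ref{th:main} is minimax for $K\le\tau$. Taking $\tau\ge n$ shows that the mixing-free rate $m^{-\delta/(2+\delta)}$ is minimax as well.

\subsection{A rotation: a condition on the kernel is needed}\label{ex:rot}

Let $F$ be uniform on pairs of angles $(\omega,\theta)$, and let $g=\sqrt2\cos\theta$. The chain draws from $F$ with probability $\eta$ and otherwise moves to $(\omega,\theta+\omega)$. It is uniformly ergodic for $\eta>0$, and $\Gamma(k)=0$ for all $k\ge1$.

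Run $m$ stationary chains, first with $\eta=0$. As $n\to\infty$, $\hat\Gamma_G(k)\to m^{-1}\sum_s\cos(k\omega_s)$ almost surely. By the pigeonhole principle, some $1\le k\le6^m$ puts every $k\omega_s$ within $\pi/3$ of a multiple of $2\pi$, and for this lag the limit is at least $1/2$. Choosing $n$ large and then $\eta>0$ small therefore gives
\[
\E\max_{1\le k\le6^m}\left|\hat\Gamma_G(k)-(1-k/n)\Gamma(k)\right|\ge1/3 .
\]
Since $m$ was arbitrary, no bound tending to zero with $m$ holds over all uniformly ergodic kernels, even for bounded $g$.

\section{Discussion}

Global centering divides the centering bias by exactly $m$ at every sample size. For reversible samplers and Gibbs samplers started at stationarity, it also makes the whole sequence of ACF plots accurate, up to the known factor $1-k/n$, however slowly the chains mix.

Our results have limits. For non-stationary starts, Theorem~\ref{th:main} controls deviations from the mean, and Theorem~\ref{th:start} shows that this mean contains an initialization term that need not shrink with $m$. When $\tau=\infty$, the bound \eqref{eq:main} does not improve with $n_0$, and we do not claim that it is optimal when $K$ and $n_0$ are both much larger than $\tau$. Finally, we have not computed the constant $C$, so Corollary~\ref{cor}(c) is the more natural starting point for practical simultaneous bands.

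\appendix
\section{Theoretical results}\label{sec:app}

\subsection{Preliminaries}

The estimators are invariant under shifts of $g$, so we take $\mu=0$. We use three known inequalities. In the first two, $\{Z_t\}$ is a real stationary sequence with running means $\bar Z_n$, and $1<r<\infty$.

\begin{enumerate}[(P1)]
\item The maximal ergodic inequality: $\|\sup_n|\bar Z_n|\|_r\le\frac r{r-1}\|Z_1\|_r$.
\item The oscillation inequality of \citet[Theorem~A]{jkrw}; see also \cite{mss}. There is a constant $C_r$ such that for all $n_1<\dots<n_{J+1}$,
\[
\Big\|\Big(\sum_{j\le J}\max_{n_j\le n<n_{j+1}}|\bar Z_n-\bar Z_{n_j}|^2\Big)^{1/2}\Big\|_r\le C_r\|Z_1\|_r .
\]
\item For martingale differences $D_v$ in $\mathbb R^N$ and $p\ge2$,
\[
\Big\|\,\big|\textstyle\sum_vD_v\big|_\infty\Big\|_p\le C_p\sqrt{\log(2N)}\,\Big(\sum_v\big\||D_v|_\infty\big\|_p^2\Big)^{1/2}.
\]
This follows from \citet[Theorem~4.1]{pin} in the space $\ell^a$ with $a=\max(2,\log N)$, whose smoothness constant is $\sqrt{a-1}$.
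\end{enumerate}

For a sequence $x$ with $\bar x=n^{-1}\sum_{t\le n}x_t$, define
\begin{align}
Q(x)&=\frac1n\sum_{t=1}^{n-k}\left(x_t\bar x^T+\bar xx_{t+k}^T-\bar x\bar x^T\right)\label{eq:Q1}\\
&=\left(1+\frac kn\right)\bar x\bar x^T-\frac1n\sum_{t=n-k+1}^nx_t\bar x^T-\frac1n\sum_{t=1}^k\bar xx_t^T.\label{eq:Q2}
\end{align}
Let $Y_\bullet$ be the sequence $Y_{\bullet,t}=m^{-1}\sum_sY_{s,t}$, and let $S_s(N,k)=\sum_{t\le N}Y_{s,t}Y_{s,t+k}^T$. Expanding the products gives
\begin{equation}\label{eq:dec}
\hat\Gamma_G(k)=\frac1{mn}\sum_{s=1}^mS_s(n-k,k)-Q(Y_\bullet).
\end{equation}
Statements about $\E\hat\Gamma_A(k)$ follow by taking $m=1$ and averaging over chains.

\subsection{Proof of Theorem~\ref{th:exact}}

(a) The form $Q$ is quadratic and the chains are independent and centered, so $\E Q(Y_\bullet)=\E Q(Y_1)/m$. By \eqref{eq:Q1},
\[
n^2\,\E Q(Y_1)=\sum_{t=1}^{n-k}\sum_{u=1}^n\{\Gamma(u-t)+\Gamma(t+k-u)\}-(n-k)\Sigma_n .
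\]
The substitution $(t,u)\mapsto(n-k+1-t,\,n+1-u)$ shows that the two double sums agree. Hence $\E Q(Y_1)=C_n(k)$. Exchangeability gives $\E\hat\Gamma_{G,s}(k)=\E\hat\Gamma_G(k)$, and \eqref{eq:exact} follows from \eqref{eq:dec}.

Since $|\Gamma^{ii}(t)|\le2^{-\lfloor t/\tau\rfloor}\Gamma^{ii}(0)$, a sum of at most $n$ consecutive values of $Y^i_{1,t}$ has variance at most $n\min(n,4\tau)\Gamma^{ii}(0)$. The Cauchy--Schwarz inequality, applied to the three terms of \eqref{eq:Q1}, gives the bound on $C_n^{ij}(k)$.

(b) By \eqref{eq:exact}, the expansion \eqref{eq:av} is equivalent to $nC_n(k)\to\Sigma$. By \eqref{eq:Q2} and Cauchy--Schwarz,
\[
nC_n(k)=(1+k/n)\Sigma_n+O\big(\sqrt{\operatorname{tr}\Sigma_n/n}\big).
\]
If $\Sigma_n\to\Sigma$, the remainder vanishes. If $nC_n(k)\to\Sigma$, taking traces shows that $\operatorname{tr}\Sigma_n$ is bounded, and the remainder again vanishes.

(c) Put $r_t=\sum_{u=1}^n\Gamma^{ii}(u-t)$. The distances $|u-t|$, in increasing order, are at most $0,1,\dots,n-1$, so $r_t\ge r_1$. Also $\Sigma_n^{ii}\le2r_1-\Gamma^{ii}(0)$. Therefore $C_n^{ii}(k)\ge(n-k)\Gamma^{ii}(0)/n^2>0$, and \eqref{eq:exact} gives the claim. \qed

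\subsection{Proof of Theorem~\ref{th:start}}

The covariance inequality of \cite{dav} bounds the covariance of variables in $L^a$ and $L^b$, separated by time $t$, by a constant multiple of $\alpha(t)^{1-1/a-1/b}$ times their norms. Insert the signs of the entries of $P^tf$ and $P^th_k$ into the earlier variable, and note that $h_k\in L^{1+\delta/2}$. This shows that
\[
\|P^tf\|_1,\qquad\|P^th_k\|_1,\qquad\big\||f|\,|P^tf|\big\|_1
\]
are all $O(\alpha(t)^{\delta/(2+\delta)})$, and so are summable. Summability of the third is the condition used by \cite{dmp} for limit theorems from fixed starting points. In particular, $\sum_tP^tf$ and $B_k$ converge almost everywhere, and $G_J=\sum_{t>J}|f||P^tf|$ satisfies $\E_FG_J\to0$.

By Hopf's ergodic theorem, $n^{-1}\sum_{t<n}P^t\psi\to\E_F\psi$ almost everywhere for $\psi\in L^1(F)$. Keep only those $x$ at which the series above converge and this limit holds for all $G_J$ and all entries of $f(P^jf)^T$, $j\ge0$. For a chain started at such an $x$, let $T_n=\sum_{t\le n}Y_t$. Then $\E T_n=O(1)$.

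Lag $j\ge0$ contributes $n^{-1}\sum_{t<n-j}P^t\{f(P^jf)^T\}(x)\to\Gamma(j)$ to $\E T_nT_n^T/n$, and lag $-j$ contributes the transpose. The lags $|j|>J$ together contribute at most $2\E_FG_J+o(1)$. Hence $\E T_nT_n^T/n\to\Sigma$, and independence of the chains gives $n\E\bar{\bar Y}\bar{\bar Y}^T\to\Sigma/m$.

The Ces\`aro means of $\E|Y_{s,t}|^2$ converge, so $\E|Y_{s,n}|^2=o(n)$. By Cauchy--Schwarz, the last two terms of \eqref{eq:Q2} have mean $o(n^{-1})$. Thus $\E Q(Y_\bullet)=\Sigma/(mn)+o(n^{-1})$. Finally, $\E S_s(n-k,k)=(n-k)\Gamma(k)+B_k(x_s)+o(1)$, and \eqref{eq:dec} completes the proof. \qed

\subsection{Tame families}

The oscillation of a family of random variables $\{\phi_\theta\}$ on a set of indices is $\sup|\phi_\theta-\phi_{\theta'}|$ over that set. Call a countable family \emph{tame in $L^r$}, with constant $D$, if $\|\sup_\theta|\phi_\theta|\|_r\le D$ and, for each $0<\epsilon\le1$, the indices can be partitioned into at most $D\epsilon^{-D}$ cells, on each of which the oscillation has $L^r$ norm at most $\epsilon$.

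\begin{lemma}\label{lem:closure}
The following families are tame in $L^r$, $1<r<\infty$, with constants depending only on $r$ and the constants of the given families.
\begin{enumerate}[(a)]
\item The union of two families tame in $L^r$, and the family of their pairwise sums. Also the pairwise products of two families that are tame in $L^{2r}$, or that are independent and tame in $L^r$. In particular, members of a tame family may be multiplied by numbers from a fixed bounded interval.
\item The running means $\{\bar Z_n\}_{n\ge1}$ of a stationary sequence with $\|Z_1\|_r\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), combine the two partitions. For products, use $|xy-x'y'|\le|x||y-y'|+|y'||x-x'|$ together with H\"older's inequality or independence.

For (b), put $n_1=1$. Let $n_{j+1}$ be the least integer for which $O_j=\max_{n_j\le n<n_{j+1}}|\bar Z_n-\bar Z_{n_j}|$ has $L^r$ norm greater than $\epsilon/2$. With $a=\max(r,2)$ we have $(\sum_j\|O_j\|_r^a)^{1/a}\le\|(\sum_jO_j^2)^{1/2}\|_r$. By (P2), the construction stops after $J\le(2C_r/\epsilon)^a$ steps. Take as cells the sets $[n_j,n_{j+1}-1)$ and $\{n_{j+1}-1\}$ for $j\le J$, and $[n_{J+1},\infty)$. The supremum of the family is bounded by (P1).
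\end{proof}

The next lemma combines a Bernstein-type bound, of the kind in \cite{lez} and \cite{paulin}, with the chaining argument of \cite{oss}; see also \citet[Lemma~19.34]{vdv}. We prove the form we need.

\begin{lemma}\label{lem:chain}
Let $U_1,\dots,U_N$ be a Markov chain, possibly inhomogeneous, with common marginal law $\Pi$. Suppose $\|\E[\psi(U_{i+1})\mid U_i]\|_2\le\frac12\|\psi(U_{i+1})\|_2$ for all centered $\psi$. Write
\[
\G\psi=\frac1N\sum_{i=1}^N\{\psi(i,U_i)-\E\psi(i,U_i)\}.
\]
Let $\{\phi_\theta(i,u)\}$ be tame in $L^r$, $1<r\le2$, with constant $D$, under the product of the uniform law on $\{1,\dots,N\}$ and $\Pi$. Then $\E\sup_\theta|\G\phi_\theta|\le C_{r,D}\,N^{1/r-1}$.
\end{lemma}

\begin{proof}
\emph{Finite maxima.} Suppose $\|\psi\|_r\le\epsilon$ and $|\psi|\le a:=\epsilon N^{1/r}$. The centered variables $\psi_i=\psi(i,U_i)-\E\psi(i,U_i)$ satisfy $\sum_i\E\psi_i^2\le Na^{2-r}\epsilon^r=a^2$. Put $\lambda=\pm1/(6a)$ and $e_i=\exp(\lambda\psi_i)$, and let $s_i$ be the standard deviation of $e_i$. Since $|\lambda\psi_i|\le1/3$,
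\[
e_i\le3/2,\qquad1\le\E e_i\le1+\lambda^2\E\psi_i^2,\qquad s_i^2\le2\lambda^2\E\psi_i^2 .
\]
Let $x_i$ and $y_i$ be the mean and standard deviation of $\E[e_i\cdots e_N\mid U_{i-1}]$, with $U_0$ constant, $x_{N+1}=1$ and $y_{N+1}=0$. The Markov property and the contraction hypothesis give
\[
x_i\le(\E e_i)x_{i+1}+s_iy_{i+1},\qquad y_i\le\tfrac12s_ix_{i+1}+\tfrac34y_{i+1}.
\]
With $w_1=0$ and $w_{i+1}=s_i+\frac34w_i$, it follows that
\[
x_i+w_iy_i\le(\E e_i+\tfrac12w_is_i)(x_{i+1}+w_{i+1}y_{i+1}).
\]
Since $\sum_iw_is_i\le4\sum_is_i^2$, we obtain $\E\exp(\lambda N\G\psi)=x_1\le e^{5/36}$. For $J$ such functions, Jensen's inequality now yields
\begin{equation}\label{eq:finite}
\E\max|\G\psi|\le8\epsilon N^{1/r-1}\log(2J).
\end{equation}

\emph{Chaining.} Divide the family by $2D$ and adjoin the zero function. By taking common refinements, choose nested partitions at levels $\ell\ge0$, with one cell at level $0$, at most $\exp\{C(\ell+1)^2\}$ cells at level $\ell$, and oscillations of norm at most $2^{-\ell}$. Choose a representative of each cell, taking zero at level $0$.

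For a given $\theta$, let $\pi_\ell$ and $O_\ell$ be the representative and oscillation of its cell at level $\ell$. Set $a_\ell=2^{-\ell}N^{1/r}$ and $\ell^*=\inf\{\ell:O_\ell>a_\ell\}$. Then
\[
\phi_\theta=\sum_{\ell\ge1}(\pi_\ell-\pi_{\ell-1})1\{\ell^*\ge\ell\}+\sum_{\ell\ge0}(\phi_\theta-\pi_\ell)1\{\ell^*=\ell\}.
\]
The terms with $\ell\ge1$ are bounded by $a_{\ell-1}$, so the series converge uniformly. The $\ell$th term of the second series is bounded in absolute value by $R_\ell=O_\ell1\{\ell^*=\ell\}$, whose mean is at most $2^{-\ell r}a_\ell^{1-r}=2^{-\ell}N^{1/r-1}$. That term therefore contributes at most $\G R_\ell+2^{1-\ell}N^{1/r-1}$ to $|\G\phi_\theta|$.

The function $R_0$ does not depend on $\theta$, and $\E\G R_0=0$. For $\ell\ge1$, both $R_\ell$ and the $\ell$th term of the first series depend on $\theta$ only through its cell at level $\ell$, and \eqref{eq:finite} applies to them with $\epsilon=2^{1-\ell}$. Summing gives the bound $CN^{1/r-1}\sum_\ell(\ell+1)^22^{-\ell}$.
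\end{proof}

\subsection{Sample autocovariances are tame}

From now on $p=2+\delta$ and $r=p/2$. Constants $C$ and constants of tameness depend only on $\delta$ and $A$. Consider one stationary chain, and let $\F_t=\sigma(X_1,\dots,X_t)$. For real functions with $\|f\|_p,\|f'\|_p\le1$, write
\[
Y_t=f(X_t),\qquad Y'_t=f'(X_t),\qquad S(N,k)=\sum_{t=1}^NY_tY'_{t+k}.
\]
In this subsection $\bar Y_u$ and $\bar Y'_u$ denote means of the first $u$ terms.

\begin{proposition}\label{prop:key}
Under Assumption~\ref{ass:A}, the family $\{S(N,k)/(N+k):N\ge1,\ k\ge0\}$ is tame in $L^r$.
\end{proposition}

\begin{proof}
Put $q=(2+p)/2$ and $\beta=1/2-1/q$, so that $2<q<p$ and $0<\beta\le1/6$. Let $Y^*=\sup_n(n^{-1}\sum_{t\le n}|Y_t|^q)^{1/q}$, and define $Y'^*$ likewise. By (P1) in $L^{p/q}$, both have $L^p$ norm at most $C$.

\medskip\noindent\emph{Step 1: removing near-periodicity.}
The chain of pairs $(X_{2t-1},X_{2t})$ has a kernel $\tilde P$ with $\tilde P^t\psi(x,y)=P^{2t-1}\varphi(y)$ for $t\ge1$, where $\varphi(x)=\int\psi(x,y)P(x,dy)$. Thus $\|\tilde P^t(I-\tilde P)\psi\|_2=\|P^{2t-1}(I-P^2)\varphi\|_2$, and $\|\varphi\|_2\le\|\psi\|_2$.

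Splitting by the parity of $t$ writes $S(N,k)$ as at most two sums of the same form for the pair chain. Their lengths are at most $N$, their lags are at most $k$, and each of $f,f'$ acts on one of the two coordinates. By Lemma~\ref{lem:closure}(a), it suffices to prove the proposition for a kernel satisfying
\begin{equation}\label{eq:sq}
\sum_{t\ge1}t\|P^t(I-P)\psi\|_2^2\le A^2\|\psi\|_2^2 .
\end{equation}

\medskip\noindent\emph{Step 2: Haar coefficients are nearly unpredictable.}
For $i\ge0$ let $h=2^i$ and $I_{i,v}=(2h(v-1),2hv]$. Let $c_{i,v}$ be half the difference between the means of $Y'$ on the first and second halves of $I_{i,v}$. Put $\kappa_i=\|c_{i,v}\|_p$, which does not depend on $v$. Clarkson's inequality and stationarity give $\kappa_i^p\le\|\bar Y'_h\|_p^p-\|\bar Y'_{2h}\|_p^p$, so
\begin{equation}\label{eq:kappa}
\sum_{i\ge0}\kappa_i^p\le1 .
\end{equation}
For an integer $d\ge1$ and $v>d+1$,
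\[
\E[c_{i,v}\mid\F_{2h(v-1-d)}]=T_{i,d}f'(X_{2h(v-1-d)}),\qquad T_{i,d}=\frac1{2h}\sum_{t=1}^hP^{2hd+t}(I-P^h).
\]
The norms $\|P^t(I-P)\psi\|_2$ are non-increasing in $t$. Therefore
\[
\|T_{i,d}\psi\|_2^2\le h^2\|P^{2hd}(I-P)\psi\|_2^2\le d^{-2}\sum_{hd<t\le2hd}t\|P^t(I-P)\psi\|_2^2 .
\]
These ranges of $t$ are disjoint for different $i$. By \eqref{eq:sq}, the map $\psi\mapsto(T_{i,d}\psi)_i$ has norm at most $A/d$ from $L^2$ to $\ell^2(L^2)$. It has norm at most $1$ from $L^\infty$ to $\ell^\infty(L^\infty)$. The Riesz--Thorin theorem gives
\begin{equation}\label{eq:pred}
\sum_{i\ge0}\|T_{i,d}f'\|_p^p\le A^2/d^2 .
\end{equation}

\medskip\noindent\emph{Step 3: one block of lags and one scale.}
For $j\ge0$ let $H=2^j$, and consider the indices $2H\le k<4H$ and $1\le u\le H$. Let $z_{i,t}$ equal $c_{i,v}$ on the first half of $I_{i,v}$ and $-c_{i,v}$ on the second half. Then
\begin{equation}\label{eq:haar}
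Y'_t-\bar Y'_{8H}=\sum_{i=0}^{j+2}z_{i,t},\qquad1\le t\le8H .
\end{equation}
For $t\le H$ put $a_t=Y_t/(H^{-1}\sum_{t'\le H}|Y_{t'}|^q)^{1/q}$, with $0/0=0$. These weights are $\F_H$-measurable, and both $\sum|a_t|^q$ and $\sum a_t^2$ are at most $H$. Define
\[
\Psi_{j,i}(k,u)=\frac1H\sum_{t\le u}a_tz_{i,t+k},\qquad V_{j,i}=\max_{k,u}|\Psi_{j,i}(k,u)|,\qquad Z_{j,i}^2=\frac h{4H}\sum_{v\le4H/h}c_{i,v}^2 .
\]
Then $\|Z_{j,i}\|_p\le\kappa_i$, and Cauchy--Schwarz gives $V_{j,i}\le\sqrt8\,Z_{j,i}$. Moreover, if $|k-k'|\le\Delta$ and $|u-u'|\le\Delta$, then
\begin{equation}\label{eq:cont}
|\Psi_{j,i}(k,u)-\Psi_{j,i}(k',u')|\le8Z_{j,i}\sqrt{\Delta/h}.
\end{equation}
To see this, work on $(0,8H]$. Changing $u$ involves at most $\Delta$ values of $z_{i,t}$, with sum of squares at most $\Delta\sum_vc_{i,v}^2$. For a change in $k$, we have $\sum_t(z_{i,t+k}-z_{i,t+k'})^2\le8\Delta\sum_vc_{i,v}^2$. This is immediate if $|k-k'|>h$. Otherwise each difference crosses at most one jump of $z_i$, each jump is crossed at most $\Delta$ times, and the squared jumps sum to at most $8\sum_vc_{i,v}^2$. Cauchy--Schwarz now gives \eqref{eq:cont}, since $2+\sqrt{32}\le8$.

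We claim that for every integer $l\ge-2$,
\begin{equation}\label{eq:gain}
\Big(\sum_{i\ge\max(0,-l)}\|V_{i+l,i}\|_p^p\Big)^{1/p}\le C\,2^{-\beta l/3}.
\end{equation}
For $l\le1$ this follows from \eqref{eq:kappa}. Let $l=j-i\ge2$, $L=H/h=2^l$ and $d=\lceil L^\beta\rceil$, so that $2d\le L$. Write
\[
\Psi_{j,i}(k,u)=\sum_{L<v\le3L}w_v(k,u)\,c_{i,v},
\]
where $w_v$ is $\F_H$-measurable and $|w_v|\le H^{-1}\sum_{t\le H:\,t+k\in I_{i,v}}|a_t|$. By H\"older's inequality, for all $k$ and $u$,
\[
|w_v|\le2L^{-1/2-\beta},\qquad\sum_vw_v^2\le2/L .
\]
Restrict $(k,u)$ to a grid of mesh $\lceil h/L\rceil$. The grid has at most $CL^4$ points, and every index is within $h/L$ of a grid point in each coordinate. By \eqref{eq:cont}, this restriction costs at most $8L^{-1/2}\kappa_i$ in $L^p$.

Decompose $c_{i,v}=\zeta_v+\xi_v$, where $\zeta_v=\E[c_{i,v}\mid\F_{2h(v-1-d)}]$. Uniformly in $k$ and $u$,
\[
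\Big|\sum_vw_v\zeta_v\Big|\le\Big(\frac2L\sum_v\zeta_v^2\Big)^{1/2},
\]
and the right side has $L^p$ norm at most $2\|T_{i,d}f'\|_p$.

Since $2h(v-1-d)\ge H$, the weights are known at every conditioning time. Also $\xi_v$ is $\F_{2hv}$-measurable. Hence, along each residue class of $v$ modulo $d+1$, the vectors $(w_v(k,u)\xi_v)$ indexed by the grid are martingale differences. Apply (P3) to each class and add the results using Cauchy--Schwarz. This bounds the $L^p$ norm of the grid maximum of $|\sum_vw_v\xi_v|$ by
\[
C\sqrt{\log L}\;L^{-1/2-\beta}\sqrt{dL}\;\kappa_i\le CL^{-\beta/3}\kappa_i .
\]
Altogether $\|V_{j,i}\|_p\le CL^{-\beta/3}\kappa_i+2\|T_{i,d}f'\|_p$. The integer $d$ depends only on $l$, and $d^{-2/p}\le L^{-\beta/2}$. So \eqref{eq:kappa} and \eqref{eq:pred} prove \eqref{eq:gain}.

\medskip\noindent\emph{Step 4: windows shorter than the lag.}
Let $\Delta_j(k,u)=H^{-1}\sum_{t\le u}Y_t(Y'_{t+k}-\bar Y'_{8H})$ and $V_j=\sum_{i=0}^{j+2}V_{j,i}$. By \eqref{eq:haar}, and by \eqref{eq:gain} with Minkowski's inequality,
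\[
\max_{k,u}|\Delta_j(k,u)|\le Y^*V_j,\qquad\sum_j\|V_j\|_p^p\le C .
\]
We show that $\{\Delta_j(k,u)\}_{j,k,u}$ is tame in $L^r$. Its supremum has norm at most $C$ by H\"older's inequality. Given $\epsilon$, call $j$ heavy if $\|V_j\|_p>\epsilon$, and light otherwise.

Scan the light values of $j$ in order, closing a group once its sum of $\|V_j\|_p^p$ exceeds $\epsilon^p$. This produces at most $1+C\epsilon^{-p}$ groups. On each group, $\|Y^*\sup_jV_j\|_r\le C\epsilon$, so all the indices of a group can form one cell.

There are at most $C\epsilon^{-p}$ heavy values. Let $l_0\ge0$ be the least integer with $2^{-\beta l_0/3}\le\epsilon$. For a heavy $j$, divide the indices $(k,u)$ into at most $C\epsilon^{-4}4^{l_0}$ squares of side $\epsilon^22^{-l_0}H$. By \eqref{eq:cont}, the oscillation of $\Delta_j$ on a square is at most
\[
2Y^*\sum_{i<j-l_0}V_{j,i}+8\epsilon Y^*\sum_{i\ge j-l_0}2^{(j-l_0-i)/2}Z_{j,i},
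\]
with sums restricted to $0\le i\le j+2$. By \eqref{eq:gain}, this has $L^r$ norm at most $C\epsilon$. The total number of cells is polynomial in $1/\epsilon$, so replacing $\epsilon$ by $\epsilon/C$ proves tameness.

Now $S(u,k)/H=\Delta_j(k,u)+(u/H)\bar Y_u\bar Y'_{8H}$. The last terms form a tame family in $L^r$, by Lemma~\ref{lem:closure}(b) in $L^p$ and Lemma~\ref{lem:closure}(a). Let $H(k)$ be the power of two with $2H(k)\le k<4H(k)$, and set $H(0)=H(1)=1$. Adjoining the two variables with $k\le1$, we conclude that
\begin{equation}\label{eq:short}
\{S(u,k)/H(k):k\ge0,\ 1\le u\le H(k)\}\quad\text{is tame in }L^r .
\end{equation}

\medskip\noindent\emph{Step 5: arbitrary run lengths.}
Given $\epsilon$, put $\eta=\epsilon^{1/(2\beta)}$ and $u_k=\lceil\eta H(k)\rceil$, and define
\[
\phi_{k,v}=\frac1{u_k}\sum_{t=v}^{v+u_k-1}Y_tY'_{t+k}.
\]
The coefficients of $Y_tY'_{t+k}$ in $S(N,k)$ and in $\sum_{v\le N}\phi_{k,v}$ lie in $[0,1]$. They differ for at most $2(u_k-1)\le\eta k$ values of $t$, and these satisfy $t+k\le2(N+k)$. Since $1-2/q=2\beta$, H\"older's inequality gives
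\begin{equation}\label{eq:edge}
\frac1{N+k}\Big|S(N,k)-\sum_{v\le N}\phi_{k,v}\Big|\le2\epsilon\,Y^*Y'^*\qquad\text{for all }N,k .
\end{equation}

By \eqref{eq:short}, the family $\{\eta\phi_{k,1}\}_k$ is tame, with a constant free of $\eta$. Using accuracy $\eta\epsilon$, split the lags into polynomially many (in $1/\epsilon$) cells, on each of which $\phi_{k,1}$ has oscillation of norm at most $\epsilon$. Fix a cell and a lag $k_0$ in it. The oscillations $O_v$ of $\phi_{k,v}$ over this cell form a stationary sequence. For $k$ in the cell,
\[
\frac1{N+k}\Big|\sum_{v\le N}(\phi_{k,v}-\phi_{k_0,v})\Big|\le\sup_{N'}\frac1{N'}\sum_{v\le N'}O_v ,
\]
and the right side has $L^r$ norm at most $C\epsilon$ by (P1).

Finally, $\|\phi_{k_0,1}\|_r\le1$, so $\{(N+k)^{-1}\sum_{v\le N}\phi_{k_0,v}\}_{N,k}$ is tame by Lemma~\ref{lem:closure}. Refine the pairs $(N,k)$ belonging to each cell of lags by the partition of this family at accuracy $\epsilon$. Together with \eqref{eq:edge}, this gives polynomially many cells on which $S(N,k)/(N+k)$ has oscillation of norm at most $C\epsilon$. The supremum of the family is at most $Y^*Y'^*$, which completes the proof.
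\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Rescale so that $\sigma=1$, fix an entry $(i,j)$, and drop its superscripts. Put $\gamma=1-1/r=\delta/(2+\delta)$ and $b=K+\tau$. Unlabelled suprema are over the range in \eqref{eq:main}. For a real sequence $x$, let
\[
|x|_*=\sup_{n\ge n_0}\frac1n\max_{u\le n}\Big|\sum_{t\le u}x_t\Big| .
\]
By \eqref{eq:Q1}, an entry of $Q$ is a bilinear form in two real sequences $x,x'$, bounded by $4|x|_*|x'|_*$. We first prove that, for stationary chains and each component of $Y_\bullet$,
\begin{equation}\label{eq:two}
\E\sup\frac1{mn}\Big|\sum_s\{S_s(n-k,k)-(n-k)\Gamma(k)\}\Big|\le CM^{-\gamma},\qquad\big\||Y_\bullet|_*\big\|_2\le CM^{-1/2}.
\end{equation}

\medskip\noindent\emph{The case $n_0\le b$.}
Here $M=m$. The first bound follows from Proposition~\ref{prop:key} and Lemma~\ref{lem:chain}, with $U_s$ the whole trajectory of chain $s$. The second is (P1) applied to $Y_\bullet$.

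\medskip\noindent\emph{The case $n_0>b$.}
Fix an integer $R\ge n_0$ and put $J=\lceil R/b\rceil$. For $1\le v\le3J$, let $U_{s,v}$ be the segment of chain $s$ on $((v-1)b,(v+1)b]$. For each residue of $v$ modulo $3$, list these $mJ$ segments chain by chain. They form a Markov chain with a common marginal. Consecutive segments are either independent or separated by $b+1\ge\tau$ transitions, so the contraction hypothesis of Lemma~\ref{lem:chain} holds.

Let $k\le K$ and $N=ab+u\le R$, with $0\le u<b$. Then $S_s(N,k)=b\sum_v\phi(v,U_{s,v})$, where
\[
\phi(v,\cdot)=1\{v\le a\}\frac{S(b,k)}b+\big(1\{v\le a+1\}-1\{v\le a\}\big)\frac{S(u,k)}b,
\]
and $S$ is computed within the segment. The indicators $1\{v\le a\}$ are tame in $L^r$ under any law of $v$: group the values of $a$ according to $\lfloor\epsilon^{-r}\Pr(v\le a)\rfloor$. Under the product law they are independent of the segment. Since $b+k\le2b$, Proposition~\ref{prop:key} and Lemma~\ref{lem:closure}(a) show that the functions $\phi$ are tame. Applying Lemma~\ref{lem:chain} to the three residues gives
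\[
\E\max_{N\le R,\,k\le K}\frac1m\Big|\sum_s\{S_s(N,k)-N\Gamma(k)\}\Big|\le CbJ(mJ)^{-\gamma}\le CR\,(mR/b)^{-\gamma}.
\]
Use this with $R=2^{\ell+1}n_0$ for $2^\ell n_0\le n<2^{\ell+1}n_0$, and sum over $\ell\ge0$. This proves the first bound in \eqref{eq:two}.

For the second bound, extend the chains to all integer times, and let $\F_t$ be their joint past. Then $Y_{\bullet,t}=\sum_{a\ge0}D_{a,t}$ in $L^2$, where $D_{a,t}=\E[Y_{\bullet,t}\mid\F_{t-a}]-\E[Y_{\bullet,t}\mid\F_{t-a-1}]$. For fixed $a$ these are martingale differences in $t$, with variance $(\|P^af\|_2^2-\|P^{a+1}f\|_2^2)/m$. Cauchy--Schwarz on groups of $\tau$ consecutive values of $a$ gives $\sum_a\|D_{a,t}\|_2\le2\sqrt{\tau/m}$. By Doob's inequality,
\[
\Big\|\max_{u\le R}\Big|\sum_{t\le u}Y_{\bullet,t}\Big|\Big\|_2\le4\sqrt{R\tau/m},
\]
and the same dyadic summation completes the proof of \eqref{eq:two}.

It follows that $\E\sup|Q(Y_\bullet)|\le C/M$. By \eqref{eq:dec}, the theorem holds for stationary chains, with either centering.

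\medskip\noindent\emph{General starting distributions.}
We may take $W\ge2$ to be an integer. Let $\Psi$ be an array-valued function of one trajectory with $\E_F\Psi=0$. Let $\mathcal N$ denote the $L^1$ or $L^2$ norm of a seminorm of such an array. We claim that
\begin{equation}\label{eq:warm}
\mathcal N\Big(\sum_{s\le m}(\Psi_s-\E\Psi_s)\Big)\le8\,\mathcal N\Big(\sum_{s\le mW}\Psi_s^\circ\Big),
\end{equation}
where $\Psi_s$ is computed from chain $s$ and the $\Psi_s^\circ$ from independent stationary chains.

Arrange the stationary chains in $m$ groups of $W$. In group $s$, independently mark each chain with probability $1/W$. Start marked chains from $\nu_s$ and the others from $(WF-\nu_s)/(W-1)$, so that each chain is stationary. Let $\iota_s$ indicate that group $s$ contains a marked chain. Its mean is $1-(1-1/W)^W\ge1/2$. Take chain $s$ to be the first marked chain of the group, or an independent chain started from $\nu_s$ if there is none. It is then independent of $\iota_s$. With independent random signs $\varepsilon_s$, the left side of \eqref{eq:warm} is at most
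\[
2\mathcal N\Big(\sum_{s\le m}\varepsilon_s\Psi_s\Big)\le4\mathcal N\Big(\sum_{s\le m}\varepsilon_s\iota_s\Psi_s\Big)\le4\mathcal N\Big(\sum_{s\le mW}\varepsilon_s\Psi_s^\circ\Big)\le8\mathcal N\Big(\sum_{s\le mW}\Psi_s^\circ\Big).
\]
The initial and final bounds are the symmetrization inequalities. The two in between are Jensen's inequality, first over the $\iota_s$ and then over the signs of the unused chains.

Apply \eqref{eq:warm} to the two quantities in \eqref{eq:two}, using $mW$ stationary chains. The first term of \eqref{eq:dec} then contributes at most $CW(WM)^{-\gamma}$ to \eqref{eq:main}. Moreover, with $e=\E Y_\bullet$, each component satisfies $\||Y_\bullet-e|_*\|_2\le C\sqrt{W/M}$. Also $|e|_*\le\sqrt W$, since $\nu_s\le WF$. Bilinearity gives
\[
\E\sup|Q(Y_\bullet)-\E Q(Y_\bullet)|\le2\,\E\sup|Q(Y_\bullet)-Q(e)|\le CWM^{-1/2}.
\]
As $\gamma\le1/2$, this proves \eqref{eq:main}. \qed

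\subsection{Proof of Corollary~\ref{cor}}

For (a), Cauchy--Schwarz gives $|\hat\rho^{\,i}(k)|\le1$, and
\[
\Gamma^{ii}(0)\{\hat\rho^{\,i}(k)-(1-k/n)\rho^i(k)\}=\hat\rho^{\,i}(k)\{\Gamma^{ii}(0)-\hat\Gamma_G^{ii}(0)\}+\hat\Gamma_G^{ii}(k)-(1-k/n)\Gamma^{ii}(k).
\]
For (b), sum \eqref{eq:exact} against the window, and apply Theorem~\ref{th:main} to the entries $(i,j)$ and $(j,i)$. For (c), Proposition~\ref{prop:key} with $r=2$ gives polynomial $L^2$ bracketing numbers. A class with a finite $L^2$ bracketing integral satisfies the uniform central limit theorem \citep{oss}, and this handles the first term of \eqref{eq:dec}. The second term is negligible because $\E\sup|Q(Y_\bullet)|\le C\sigma^2/m$. \qed

\begin{thebibliography}{99}

\bibitem[Agarwal and Vats(2022)]{av}
Agarwal, M. and Vats, D. (2022). Globally centered autocovariances in MCMC. \emph{J. Comput. Graph. Statist.}, 31:629--638. arXiv:2009.01799.

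\bibitem[An et~al.(1982)]{ach}
An, H.-Z., Chen, Z.-G., and Hannan, E.~J. (1982). Autocorrelation, autoregression and autoregressive approximation. \emph{Ann. Statist.}, 10:926--936.

\bibitem[Anderson(1971)]{ande}
Anderson, T.~W. (1971). \emph{The Statistical Analysis of Time Series}. Wiley.

\bibitem[Banerjee and Vats(2024)]{bv}
Banerjee, A. and Vats, D. (2024). Efficient multivariate initial sequence estimators for MCMC. arXiv:2406.15874.

\bibitem[Cohen et~al.(2014)]{ccl}
Cohen, G., Cuny, C., and Lin, M. (2014). Almost everywhere convergence of powers of some positive $L_p$ contractions. \emph{J. Math. Anal. Appl.}, 420:1129--1153.

\bibitem[Davydov(1968)]{dav}
Davydov, Y.~A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.}, 13:691--696.

\bibitem[Dedecker et~al.(2014)]{dmp}
Dedecker, J., Merlev\`ede, F., and Peligrad, M. (2014). A quenched weak invariance principle. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 50:872--898.

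\bibitem[Delyon and Delyon(1999)]{dd}
Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. \emph{Bull. Soc. Math. France}, 127:25--41.

\bibitem[Gelman and Rubin(1992)]{gr}
Gelman, A. and Rubin, D.~B. (1992). Inference from iterative simulation using multiple sequences. \emph{Statist. Sci.}, 7:457--472.

\bibitem[Gupta and Vats(2020)]{gv}
Gupta, K. and Vats, D. (2020). Estimating Monte Carlo variance from multiple Markov chains. arXiv:2007.04229.

\bibitem[Hannan(1974)]{han}
Hannan, E.~J. (1974). The uniform convergence of autocovariances. \emph{Ann. Statist.}, 2:803--806.

\bibitem[Jones et~al.(1998)]{jkrw}
Jones, R.~L., Kaufman, R., Rosenblatt, J.~M., and Wierdl, M. (1998). Oscillation in ergodic theory. \emph{Ergodic Theory Dynam. Systems}, 18:889--935.

\bibitem[Lezaud(1998)]{lez}
Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.}, 8:849--867.

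\bibitem[Mirek et~al.(2023)]{mss}
Mirek, M., S{\l}omian, W., and Szarek, T.~Z. (2023). Some remarks on oscillation inequalities. \emph{Ergodic Theory Dynam. Systems}, 43:3383--3412.

\bibitem[Ossiander(1987)]{oss}
Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Ann. Probab.}, 15:897--919.

\bibitem[Paulin(2015)]{paulin}
Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 20, no.~79.

\bibitem[Pinelis(1994)]{pin}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706.

\bibitem[Stein(1961)]{stein}
Stein, E.~M. (1961). On the maximal ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA}, 47:1894--1897.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

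\bibitem[Vehtari et~al.(2021)]{veht}
Vehtari, A., Gelman, A., Simpson, D., Carpenter, B., and B\"urkner, P.-C. (2021). Rank-normalization, folding, and localization: an improved $\widehat R$ for assessing convergence of MCMC. \emph{Bayesian Anal.}, 16:667--718.

\bibitem[Vogelsang and Yang(2016)]{vy}
Vogelsang, T.~J. and Yang, J. (2016). Exactly/nearly unbiased estimation of autocovariances of a univariate time series with unknown mean. \emph{J. Time Series Anal.}, 37:723--740.

\bibitem[Xiao and Wu(2014)]{xw}
Xiao, H. and Wu, W.~B. (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica}, 24:577--599.

\end{thebibliography}
\end{document}
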